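# The Cost of Sharing a Critic's Features Across Policies

Claude

*Autonomous unpublished manuscript*

***Abstract*— A linear critic can move its features as the policy changes, or it can use one feature space for several policies. We measure the cost of the second choice by the approximation factor. This is the worst ratio, over cost functions, of the critic's error to the least error attainable with its features, both in the stationary norm of the policy being evaluated. Let $H=1/(1-\gamma)$, where $\gamma$ is the discount factor. We construct Markov decision processes with an arbitrarily large number $N$ of states and three reversible policies, in which *every* feature space of dimension between $3$ and $N-3$ has a TD(0) factor of order $\sqrt H$ for one of the policies. In the same processes, any $K$ features extend to $2K+1$ policy-dependent features with factor one. The same holds for the residual gradient critic, with order $H$. We also prove a converse, for the residual gradient critic on arbitrary finite ergodic chains and for TD(0) on reversible ones. If the stationary distributions of $M$ policies are within a factor $R$ of a common reference, then any $K$ features extend to a shared space with factor $O(\sqrt R\,H^\varepsilon)$. Its dimension and the implied constant depend only on $K$, $M$ and $\varepsilon$. The power of $R$ is optimal for $M\ge3$. Even when $R=1$, two policies can force the dimension to be exponential in $1/\varepsilon$.**

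***Index Terms*— Feature adaptation, actor-critic methods, temporal difference learning, residual gradient, Grassmannian, approximation factor, property (T).**

## I. Introduction

An actor-critic scheme evaluates many policies of a Markov decision process (MDP), usually with one set of features. Prabuchandran, Bhatnagar and Borkar [1] proposed instead to move the feature space on the Grassmannian, on a faster timescale than the policy. They fit the weights by the residual gradient (RG) method [2], and they also experiment with TD(0). Their actor compares two perturbed policies through a common feature matrix.

This design raises a basic question. Must the features follow the policy, or would a larger, well chosen, fixed space do as well?

For a least-squares critic the answer is easy. Adding features never increases its error, so one can pool the spaces that suit the individual policies. TD(0) and RG compute oblique projections [3], [4], and a feature added for one policy can harm another. Their error can exceed the best error in the feature space by a factor of order $\sqrt H$ for TD(0) [5], [4], and of order $H$ for RG.

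The factor has been studied closely for a single policy. An early bad example is given in [6]. In [7], the TD(0) factor is shown to be statistically unavoidable when samples are scarce relative to the state space, and [8] finds the optimal off-policy factors. These lower bounds choose unfavorable features together with the chain. They do not exclude a cure by better features.

Work on choosing features falls into two groups. For one policy, [9]–[11] study features tied to invariant subspaces of the transition matrix. For many policies, [12] and [13] seek a common representation and judge it by how well it approximates their value functions. We know of no earlier result on the best approximation factor that shared features can attain.

Our results are summarized below. Here $p=1$ for TD(0) and $p=2$ for RG. In the first two rows, a given $K$-dimensional space is to be enlarged. The upper bounds in those rows cover RG on arbitrary ergodic chains and TD(0) on reversible chains. All lower bounds use reversible chains.

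| Features | Dimension | Worst-case factor |
|---|---|---|
| Adapted to the policy | $\lceil p/(2\varepsilon)\rceil K$ suffices | $O(H^\varepsilon)$ |
| Shared by a fixed number $M\ge2$ of policies with one stationary distribution | $2^{\Omega(1/\varepsilon)}$ is needed, already for $K=1$; $2^{O(\varepsilon^{-M})}K$ suffices | $O(H^\varepsilon)$ |
| Shared by three policies | anything from $3$ to $N-3$ | $\Theta(H^{p/2})$ |

The first row is elementary. The last says that there is an MDP in which no choice of shared features, short of an almost complete table, improves the order of the classical bound. We also find the exact exponent between the last two rows, as a function of the shift in the stationary distribution.

Section II fixes the setting. Section III proves a geometric lemma on the Grassmannian, and Section IV derives the upper bound from it. Section V constructs policies that force approximate invariance of the features. Section VI proves the lower bounds and the main characterization. Section VII treats nonlinear critics and the actor, and Section VIII concludes.

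## II. The Framework and Preliminaries

The state space $\Omega$ has $N$ elements, and $\gamma\in(0,1)$.

*Assumption 1:* Each policy considered induces an irreducible, aperiodic Markov chain.

For one policy, let $P$ be the transition matrix, $d$ the stationary distribution, $D=\operatorname{diag}(d)$ and $\Delta=I-\gamma P$. A cost vector $k$ has value function $V=\Delta^{-1}k$. For positive definite $G$, write $\|v\|_G=(v^TGv)^{1/2}$, and use the same symbol for the induced operator norm.

A *feature space* is a subspace $S\subset\mathbb R^N$. The limit of either critic is the vector $v\in S$ with
$$s^TQ(v-V)=0\qquad\text{for all }s\in S. \tag{1}$$
For TD(0), $Q=D\Delta$ and we put $p=1$. For RG, $Q=\Delta^TD\Delta$ and we put $p=2$. Equation (1) defines a projection $X$ onto $S$, with $v=XV$.

The *approximation factor* is $\Lambda(S)=\|X\|_D$. If $S\neq\{0\},\mathbb R^N$, then $\|I-X\|_D=\|X\|_D$ [14]. Hence $\Lambda(S)$ is the least constant such that
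$$\|V-XV\|_D\le\Lambda(S)\min_{s\in S}\|V-s\|_D\qquad\text{for all costs }k,$$
as in [4]. Note that $\Lambda(S)\ge1$ when $S\ne\{0\}$. The quantifier over costs matters, since for a single known cost one can simply use $V$ as a feature.

*Assumption 2:* The matrix $Q$ is symmetric.

This always holds for RG. For TD(0) it means that the chain is reversible (cf. [15]). Under Assumption 2, $X$ is the $Q$-orthogonal projection onto $S$. Since $\|P\|_D\le1$,
$$H^{-p}D\preceq Q\preceq2^pD,\qquad\text{and so}\qquad\Lambda(S)\le(2H)^{p/2}. \tag{2}$$

With $M$ policies we write $P_m,D_m,Q_m,X_m,\Lambda_m$. The policies have *shift at most $R$* if there are a positive diagonal matrix $D_0$ and scalars $c_m>0$ such that
$$D_0\preceq c_mD_m\preceq R\,D_0,\qquad m=1,\dots,M. \tag{3}$$
Thus $R=1$ means a common stationary distribution.

Our baseline is what policy-dependent features achieve.

*Proposition 1:* Consider one policy satisfying Assumptions 1 and 2, and an integer $q\ge1$. Every $K$-dimensional $S$ lies in a space $S'$ with $\dim S'\le qK$ and $\Lambda(S')\le(2H)^{p/(2q)}$.

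*Proof:* By (2), the spectrum of $D^{-1}Q$ splits into $q$ intervals, each with endpoint ratio at most $(2H)^{p/q}$. The corresponding spectral subspaces are orthogonal for both $D$ and $Q$. Let $S'$ be the sum of the components of $S$ in them. Then $X$ is block diagonal, and each block has $D$-norm at most $(2H)^{p/(2q)}$. ∎

## III. Good Position in the Grassmannian

The construction in Proposition 1 cannot be repeated for a second policy without spoiling it for the first. We use a weaker property that can be arranged for many subspaces at once.

In a Euclidean space, call $S'$ *$\Gamma$-good* for a subspace $L$ if
$$\operatorname{dist}(s,S'\cap L)\le\Gamma\operatorname{dist}(s,L)\qquad\text{for all }s\in S'. \tag{4}$$

*Lemma 1:* Let $S,L_1,\dots,L_T$ be subspaces of a finite-dimensional Euclidean space, with $\dim S=K$. There is $S'\supset S$ with $\dim S'\le2^TK$ that is $\Gamma$-good for every $L_i$, where $\Gamma$ depends only on $K$ and $T$.

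*Proof:* Number the subspaces so that $\dim L_1\le\dots\le\dim L_T$, and put $\delta=(2T)^{-3/2}$. Start with $S'=S$ and $Y_i=L_i$. We maintain $L_i\subset Y_i\subset L_i+S'$. While $Y_i\ne L_i+S'$ for some $i$, perform the following step, which we say *serves* $i$.

(A) Choose $\hat Y$ with $Y_i\subset\hat Y\subset L_i+S'$ and $\dim\hat Y=\dim Y_i+1$. Let $\mathcal I=\{j:\dim Y_j\le\dim Y_i\}$.

(B) Choose a unit vector $z\in\hat Y$ with $\operatorname{dist}(z,Y_j)\ge\delta$ for all $j\in\mathcal I$.

(C) Adjoin $z$ to $S'$, and to $Y_j$ for each $j\in\mathcal I$.

*Step (B) is possible.* By dimension, $\hat Y$ contains a unit vector $y_j\perp Y_j$ for each $j\in\mathcal I$. Let $g$ be a standard Gaussian vector in the span of the $y_j$. Each event $|\langle g,y_j\rangle|<1/(2T)$ has probability less than $0.4/T$. The event $\|g\|^2>2T$ has probability at most $1/2$. Outside these events, $z=g/\|g\|$ works.

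*The procedure stops.* After $n$ steps, let $n_j$ be the number that served $j$, and put
$$\alpha_j=\dim(L_j+S')-n,\qquad\beta_j=\dim Y_j-n.$$
No step increases $\alpha_j$. A step serving $j$ lowers it by one, because $z\in L_j+S'$. Hence $\alpha_j\le\dim L_j+K-n_j$.

A step serving $i$ lowers by one exactly those $\beta_j$ that exceed $\beta_i$. This preserves the order $\beta_1\le\dots\le\beta_T$, so $\beta_j$ is lowered only by steps serving some $i<j$. Hence $\beta_j\ge\dim L_j-\sum_{i<j}n_i$.

Since $\beta_j\le\alpha_j$, we obtain $n_j\le K+\sum_{i<j}n_i$. Induction gives $K+n\le2^TK$. The procedure therefore stops, with $\dim S'\le2^TK$.

*The result is good.* Fix $j$, and let $z_1,\dots,z_r\in S'$ be the vectors adjoined to $Y_j$, in order. At termination, each $s\in S'$ can be written as $s=l+\sum_ha_hz_h$ with $l\in L_j$, and then $l\in S'\cap L_j$. By (B),
$$\delta|a_h|\le\operatorname{dist}\Big(\sum_{h'\le h}a_{h'}z_{h'},\,L_j\Big)\le\operatorname{dist}(s,L_j)+\sum_{h'>h}|a_{h'}|.$$
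Backward induction gives
$$\|s-l\|\le\sum_h|a_h|\le(1+1/\delta)^r\operatorname{dist}(s,L_j).$$
Thus (4) holds with $\Gamma=(1+1/\delta)^{2^TK}$. ∎

## IV. Shared Features Under Bounded Shift

We first relate good position to the norm of the critic's projection.

*Lemma 2:* Let $G$ and $Q$ be symmetric positive definite. Suppose that the spectrum of $G^{-1}Q$ lies in disjoint intervals $[a_j,b_j]\subset(0,\infty)$, $j=1,\dots,J$, listed in increasing order. Let $L_j$ be the spectral subspace of the first $j$ intervals. If $S'$ is $\Gamma$-good for every $L_j$ in the $G$-norm, with $\Gamma\ge1$, then the $Q$-orthogonal projection $X$ onto $S'$ satisfies
$$\|X\|_G\le(1+\Gamma)^J\prod_{j=1}^J\sqrt{b_j/a_j}.$$

*Proof:* Put $L_0=\{0\}$ and $\rho_j=\sqrt{b_j/a_j}$. Let $X^{(j)}$ be the $Q$-orthogonal projection onto $S'\cap L_j$. Take $\|v\|_G=1$ and $w=(X^{(j)}-X^{(j-1)})v$.

The vector $X^{(j)}v$ depends only on the spectral component of $v$ in $L_j$. Therefore $\|w\|_Q\le\|X^{(j)}v\|_Q\le\sqrt{b_j}$. It follows that the $G$-distance from $w$ to $L_{j-1}$ is at most $\|w\|_Q/\sqrt{a_j}\le\rho_j$.

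By (4), some $l\in S'\cap L_{j-1}$ has $\|w-l\|_G\le\Gamma\rho_j$. Since $w=(I-X^{(j-1)})(w-l)$,
$$1+\|X^{(j)}\|_G\le\big(1+\|X^{(j-1)}\|_G\big)(1+\Gamma\rho_j).$$
Iterate, using $X^{(0)}=0$ and $\rho_j\ge1$. ∎

The widths of the intervals multiply, so merely subdividing the spectrum gains nothing. We instead perturb the norm until all $M$ spectra concentrate on sets of small total width.

*Lemma 3:* Let $G_0$ be positive definite, $\kappa>1$, and $G_0\preceq Q_m\preceq\kappa G_0$ for $m=1,\dots,M$. For each integer $\nu\ge4$ there is $G$ with $G_0\preceq G\preceq\kappa^{2/\nu}G_0$ and the following property. For each $m$, the spectrum of $G^{-1}Q_m$ lies in at most $2\nu^m$ disjoint intervals $[a_j,b_j]$ with $\prod_j(b_j/a_j)\le\kappa^{4/\nu}$.

*Proof:* Take logarithms to base $\kappa$. Given $G_{m-1}$, choose a basis that diagonalizes both $G_{m-1}$ and $Q_m$ as quadratic forms. Increase the diagonal entries of $G_{m-1}$ so that each log-eigenvalue of $G_{m-1}^{-1}Q_m$ is rounded down to a multiple of $\nu^{-m}$. The resulting form $G_m$ satisfies $G_{m-1}\preceq G_m\preceq\kappa^{\nu^{-m}}G_{m-1}$.

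Put $G=G_M$. Summing a geometric series gives
$$G_m\preceq G\preceq\kappa^{2\nu^{-m-1}}G_m,\qquad0\le m\le M.$$

The log-eigenvalues of $G_m^{-1}Q_m$ are multiples of $\nu^{-m}$ in $[-1/2,1]$. They therefore take at most $2\nu^m$ values $x$. By the min-max principle, the log-eigenvalues of $G^{-1}Q_m$ lie in the intervals $[x-2\nu^{-m-1},x]$. These intervals are disjoint and have total length at most $4/\nu$. ∎

*Theorem 1:* Let $M$ policies satisfy Assumptions 1 and 2 and have shift at most $R$. Let $0<\varepsilon\le1$ and $T=3\lceil12/\varepsilon\rceil^M$. Every $K$-dimensional $S$ lies in a space $S'$ with $\dim S'\le2^TK$ and
$$\max_m\Lambda_m(S')\le C\,H^\varepsilon\sqrt{\min(R,H^p)},$$
where $C$ depends only on $K$, $M$ and $\varepsilon$.

*Proof:* If $R\ge H^p$, take $S'=S$ and use (2).

Otherwise put $\kappa=(2H)^pR\le4H^4$ and $\nu=\lceil12/\varepsilon\rceil$. Multiplying $Q_m$ by $c_mH^p$ does not change $X_m$. After this rescaling, (2) and (3) give $D_0\preceq Q_m\preceq\kappa D_0$.

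Apply Lemma 3 with $G_0=D_0$. The resulting intervals define at most $T$ spectral subspaces in all. Apply Lemma 1 to these subspaces in the $G$-norm. Lemma 2 then gives $\|X_m\|_G\le(1+\Gamma)^T\kappa^{2/\nu}$.

Passing from the $G$-norm to the $D_0$-norm costs a factor $\kappa^{1/\nu}$. Passing on to the $D_m$-norm costs $\sqrt R$. Finally, $\kappa^{3/\nu}\le4H^\varepsilon$. ∎

## V. Policies That Force Invariance

From now on, $|\cdot|$ is the unweighted Euclidean norm or its operator norm, and $|\cdot|_F$ is the Frobenius norm. Let $\Pi$ be the Euclidean orthogonal projection onto $S$, and define
$$\operatorname{leak}_S(F)=|(I-\Pi)F\Pi|.$$
This seminorm vanishes exactly when $S$ is invariant under $F$. It satisfies
$$\operatorname{leak}_S(FF')\le|F|\operatorname{leak}_S(F')+|F'|\operatorname{leak}_S(F). \tag{5}$$

A *forest* on $\Omega$ gives each state $x$ a level $\ell(x)\in\{0,\dots,J\}$, and gives each state of positive level a parent of strictly lower level. Let $b$ bound the number of states in a tree. Let $f_j(x)$ be the first state of level at most $j$ on the path from $x$ to its root, starting with $x$ itself. Put $F_jv=v\circ f_j$.

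We attach a Markov chain to the forest. Fix the critic, and choose $0<t\le1$ with $t^{-2J}\le H^p$. Let $d(x)\propto t^{2\ell(x)}$, and let $E_j$ be conditional expectation given $f_j$ under $d$. The $E_j$ are nested and $E_J=I$. Hence
$$W_0=E_0,\qquad W_j=E_j-E_{j-1}\quad(1\le j\le J)$$
are mutually $D$-orthogonal projections with sum $I$.

Put $\lambda_j=t^{-2j/p}/H$ and $\mu_j=(1-\lambda_j)/\gamma$, so that $1=\mu_0\ge\dots\ge\mu_J\ge0$. With $\mu_{J+1}=0$, define
$$P=\gamma\sum_{j=0}^J(\mu_j-\mu_{j+1})E_j+(1-\gamma)\mathbf1d^T. \tag{6}$$
This stochastic matrix has positive entries and is reversible with respect to $d$. In particular $Q=D\Delta^p$.

The sum in (6) equals $\sum_j\mu_jW_j$, so $\Delta$ preserves the range of each $W_j$. On mean-zero vectors in that range its eigenvalue is $1-\gamma^2\mu_j\in[\lambda_j,2\lambda_j]$. On the constants, which lie in the range of $W_0$, its eigenvalue is $\lambda_0$.

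*Lemma 4:* For the chain (6), every nonzero feature space satisfies
$$\operatorname{leak}_S(F_j)\le C\,t\,\Lambda(S),\qquad0\le j\le J,$$
where $C$ depends only on $b$ and $J$.

*Proof:* Constants in this proof depend only on $b$ and $J$. Rescale $D$ so that its entries are $t^{2\ell(x)}$, and take $Q=H^pD\Delta^p$. This changes neither $X$ nor $\Lambda$.

Each fiber of $f_j$ contains one state of level at most $j$, and all its other states have level above $j$. Hence $|E_j-F_j|\le Ct^2$. The matrices $W_j$ act tree by tree and have entries in $[-1,1]$, so $|W_j|\le b$.

We claim that
$$\|w\|_D\asymp t^j|w|\qquad\text{for }w\in\operatorname{range}W_j. \tag{7}$$
It suffices to treat one tree. Let $a$ be the maximum of $|w(x)|$ over its states of level $j$, with $a=0$ if there are none. Recall that $w$ is constant on the fibers of $f_j$.

Suppose $\ell(x)<j$. The $f_{j-1}$-fiber of $x$ consists of the $f_j$-fiber of $x$, together with states of level at least $j$ at which $|w|\le a$. Since $w$ has mean zero on this fiber,
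$$t^{2\ell(x)}|w(x)|\le b\,t^{2j}a.$$
Thus $|w(x)|\le ba$ and $t^{\ell(x)}|w(x)|\le b\,t^ja$. These two bounds also hold when $\ell(x)\ge j$, because $w(x)=w(f_j(x))$. So, on this tree, both $|w|$ and $t^{-j}\|w\|_D$ lie between $a$ and $b^{3/2}a$. This proves (7).

On the range of $W_j$, the eigenvalues of $H^p\Delta^p$ lie in $[t^{-2j},4t^{-2j}]$. With (7) this gives
$$\|v\|_Q^2\asymp\sum_jt^{-2j}\|W_jv\|_D^2\asymp\sum_j|W_jv|^2\asymp|v|^2. \tag{8}$$

For $i<j$,
$$\|W_iXW_jv\|_Q\le2t^{-i}\Lambda(S)\|W_jv\|_D\le2t^{j-i}\Lambda(S)\|v\|_Q.$$
The operators $X,W_i,W_j$ are self-adjoint for $Q$, so the same bound holds for $W_jXW_i$. By (8), $|E_jX-XE_j|\le Ct\Lambda(S)$.

For $s\in S$ we have $E_js-XE_js=(E_jX-XE_j)s$ and $XE_js\in S$. Hence $\operatorname{leak}_S(E_j)\le Ct\Lambda(S)$. Replacing $E_j$ by $F_j$ adds at most $Ct^2\le Ct\Lambda(S)$. ∎

## VI. Lower Bounds and the Main Characterization

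Each MDP below has one action for each of a few forests on the same state space. The action uses the matrix (6), and the corresponding policy always takes that action. Assumptions 1 and 2 then hold.

We need forests whose operators have almost no common approximately invariant subspace. We obtain them by applying Kazhdan's property (T) to orthogonal projections, a device used for dimension expanders in [16].

Let $g_1=I+e_1e_2^T$, and let $g_2$ be a cyclic permutation matrix, both in $SL_3(\mathbb Z)$. Conjugates of $g_1$ by powers of $g_2$, and their commutators, give all elementary matrices. So $g_1$ and $g_2$ generate the group. Property (T) [17, Ch. 1] gives a constant $C_0$ such that, in every unitary representation, each vector $\xi$ is within $C_0\max_i\|g_i\xi-\xi\|$ of an invariant vector.

Let $r$ be an odd prime. The group acts doubly transitively on the $n=r^2+r+1$ points of the projective plane over $\mathbb F_r$. Let $A$ and $B$ be the permutation matrices of $g_1$ and $g_2$. Write $[U,Y]=UY-YU$.

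*Lemma 5:*

(a) Every $n\times n$ matrix $Y$ is within Frobenius distance $C_0\max(|[A,Y]|_F,|[B,Y]|_F)$ of $\operatorname{span}\{I,\mathbf1\mathbf1^T\}$.

(b) $|A-B|_F^2\ge n$.

(c) Let $\Pi$ be the orthogonal projection onto a subspace $S$, and let $\bar K$ be the smaller of the dimension and codimension of $S$. For every orthogonal $U$, scalar $a$ and matrix $Z$,
$$|[U,\Pi]|_F^2\le2\bar K\operatorname{leak}_S(U)^2,\qquad|\Pi-aI-Z|_F^2\ge\frac{\bar K-\operatorname{rank}Z}4.$$

*Proof:* (a) Apply property (T) to the action by conjugation. By double transitivity, the invariant matrices are spanned by $I$ and $\mathbf1\mathbf1^T$.

(b) The matrix $g_1^{-1}g_2$ is not scalar modulo $r$, so it fixes at most $r+2$ points. Thus $|A-B|_F^2\ge2(r^2-1)\ge n$.

(c) The blocks $(I-\Pi)U\Pi$ and $\Pi U(I-\Pi)$ both have squared Frobenius norm $\dim S-|\Pi U\Pi|_F^2$. The first has rank at most $\bar K$, which gives the first inequality. The matrix $\Pi-aI$ has at least $\bar K$ singular values that are at least $1/2$. The second inequality follows from the Eckart–Young theorem. ∎

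*Theorem 2:* There is an absolute constant $c>0$ with the following property. For either critic, every $\gamma\in(0,1)$, every $R\in[1,H^p]$ and arbitrarily large $N$, there is an $N$-state MDP with three reversible policies of shift at most $R$ such that
$$\max_{m=1,2,3}\Lambda_m(S)\ge c\sqrt R\qquad\text{whenever }3\le\dim S\le N-3.$$
On the other hand, for each of these policies, every $K$-dimensional $S$ lies in a space $S_m$ with $\dim S_m\le2K+1$ and $\Lambda_m(S_m)=1$.

With $R=H^p$, the lower bound matches (2) up to an absolute constant.

*Proof:* Let $\Omega$ be two copies of the projective plane, and write vectors as $(u,w)$. Take $J=1$, $b=2$ and $t=R^{-1/2}$. In the first forest the roots are the first copy. In the other two forests they are the second copy. Choose the parents so that the three operators $F_0$ are
$$F^{(1)}(u,w)=(u,u),\quad F^{(2)}(u,w)=(Aw,w),\quad F^{(3)}(u,w)=(Bw,w).$$
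Condition (3) holds with $D_0=I$.

Put $\eta=t\max_m\Lambda_m(S)$ and $\zeta=\eta\sqrt{\bar K}$. Consider
$$U_A=F^{(1)}+F^{(2)}-I=\begin{pmatrix}0&A\\I&0\end{pmatrix},\qquad U_B=F^{(1)}+F^{(3)}-I=\begin{pmatrix}0&B\\I&0\end{pmatrix}.$$
Both matrices are orthogonal, and both have leak $O(\eta)$ by Lemma 4. By Lemma 5(c), their commutators with $\Pi$ have Frobenius norm $O(\zeta)$.

The same is then true for $U_A^2=A\oplus A$ and $U_B^2=B\oplus B$. By Lemma 5(a), each block $\Pi_{ij}$ is within Frobenius distance $O(\zeta)$ of a matrix $a_{ij}I+a'_{ij}\mathbf1\mathbf1^T$.

The lower left block of $[U_A,\Pi]$ is $\Pi_{11}-\Pi_{22}$, so the two diagonal blocks differ by $O(\zeta)$. The upper left blocks of $[U_A,\Pi]$ and $[U_B,\Pi]$ differ by $(A-B)\Pi_{21}$. Since $(A-B)\mathbf1=0$, we get $|a_{21}|\,|A-B|_F=O(\zeta)$. By Lemma 5(b), $|a_{21}I|_F=O(\zeta)$. Also $\Pi_{12}=\Pi_{21}^T$.

Consequently $|\Pi-a_{11}I-Z|_F=O(\zeta)$ for a matrix $Z$ whose four blocks are multiples of $\mathbf1\mathbf1^T$. Its rank is at most two, so Lemma 5(c) gives
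$$\bar K-2\le C\eta^2\bar K.$$
As $\bar K\ge3$, this bounds $\eta$ below by an absolute constant.

For the second assertion take $S_m=S+W_0S+\mathbb R\mathbf1$, with the $W_0$ of policy $m$. This space is invariant under $\Delta_m$, which is self-adjoint for $D_m$. So the critic's projection onto it is $D_m$-orthogonal. ∎

Two policies already rule out a factor independent of the horizon.

*Theorem 3:* For either critic, every $\gamma\in(0,1)$, every $R\in[1,H^p]$ and arbitrarily large $N$, there is an $N$-state MDP with two reversible policies of shift at most $R$ such that
$$\max_{m=1,2}\Lambda_m(S)\ge cR^{1/4}\qquad\text{whenever }4\le\dim S\le N/3-2.$$
Here $c>0$ is absolute.

*Proof:* Use three copies of the plane, with $J=2$, $b=3$ and $t=R^{-1/4}$. The copies have levels $0,1,2$ in the first forest and $2,1,0$ in the second. Again (3) holds with $D_0=I$. Marking the second forest by primes, choose the parents so that
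$$F_0(u,v,w)=(u,u,u),\quad F_1'(u,v,w)=(Av,v,w),\quad F_0'(u,v,w)=(Bw,A^{-1}Bw,w).$$
Let $\eta$ be the largest leak of these three operators. By Lemma 4, it suffices to reach a contradiction when $\eta$ is below a small absolute constant.

Let $\pi:S\to\mathbb R^n$ take the first component. Consider a singular value $\tau>0$ of $\pi$, with unit vectors $s,u$ satisfying $\pi s=\tau u$ and $\pi^*u=\tau s$. The vector $s'=\Pi F_0s$ is within $\eta$ of $\tau(u,u,u)$, and $|s'|\le\sqrt3\tau$. Therefore
$$\tau-\eta\le\langle\pi s',u\rangle=\tau\langle s',s\rangle\le\sqrt3\,\tau^2.$$
So either $\tau\ge1/4$ or $\tau\le2\eta$.

Let $S_0\subset\mathbb R^n$ be spanned by the left singular vectors with $\tau\ge1/4$. Then:

(i) For $s\in S$, the vector $\pi s$ is within $2\eta|s|$ of $S_0$.

(ii) For $u\in S_0$, the vector $(u,u,u)$ is within $4\eta|u|$ of $S$.

For a unit vector $s=(u,v,w)\in S$, apply (i) to $s$, $\Pi F_1's$ and $\Pi F_0's$. This shows that
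$$u,\ Av\text{ and }Bw\text{ are within }O(\eta)\text{ of }S_0. \tag{9}$$
By (ii) and (9), $A$ and $B$ have leak $O(\eta)$ on $S_0$.

Let $\bar K_0=\min(\dim S_0,n-\dim S_0)$. Parts (a) and (c) of Lemma 5 give $\bar K_0-1\le C\eta^2\bar K_0$, so $\bar K_0\le1$ for small $\eta$. Since $\dim S_0\le\dim S\le n-2$, we have $\dim S_0\le1$.

By (9), every unit vector of $S$ is then within $O(\eta)$ of $S_0\times A^{-1}S_0\times B^{-1}S_0$. That space has dimension at most three, which contradicts $\dim S\ge4$. ∎

Without any shift, sharing is possible by Theorem 1, but it can be exponentially more expensive than adaptation.

*Theorem 4:* For either critic, every $\gamma\in(0,1)$ and every $J\ge1$, there is an MDP with $2^J$ states, two reversible policies with the same stationary distribution, and a feature $\phi$, such that every proper subspace $S$ containing $\phi$ satisfies
$$\max_{m=1,2}\Lambda_m(S)\ge c_JH^{p/(2J)}.$$
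Here $c_J>0$ depends only on $J$.

*Proof:* The states are the subsets of $\{1,\dots,J\}$. The level of a set is its largest element, and the empty set has level $0$. Take $t=H^{-p/(2J)}$.

In the first forest every parent is the empty set. In the second, the parent is obtained by deleting the largest element, so $f_j'(x)=x\cap\{1,\dots,j\}$. The levels agree, and hence so do the stationary distributions.

Let $e_x$ be the indicator of state $x$, and take $\phi=e_\emptyset$. On vectors that vanish at $\emptyset$, the operator $F_i-F_{i-1}$ is restriction to level $i$. Therefore
$$(F_i-F_{i-1})(F'_{i-1}-I)e_x=e_{x\cup\{i\}}\qquad\text{if }\ell(x)<i.$$
Each $e_x$ is thus obtained from $\phi$ by at most $J$ such operators. By Lemma 4 and (5), it is within $C_J\,t\max_m\Lambda_m(S)$ of $S$.

Since $S$ is proper, some $e_x$ is at distance at least $2^{-J/2}$ from $S$. The bound follows. ∎

A factor $O(H^\varepsilon)$, uniformly in $\gamma$, therefore requires $2^J$ shared features for every integer $1\le J<p/(2\varepsilon)$. By Proposition 1, $\lceil p/(2\varepsilon)\rceil$ adapted features suffice.

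We can now state the main characterization. Fix the critic, integers $K,M\ge3$, and $\alpha\ge0$. For $K'\ge K$ define
$$\Lambda^*(K',H)=\sup\ \min_{\substack{S'\supset S\\ \dim S'\le K'}}\ \max_m\Lambda_m(S').$$
The supremum runs over finite MDPs with horizon $H$, over lists of $M$ policies that satisfy Assumptions 1 and 2 and have shift at most $H^\alpha$, and over $K$-dimensional spaces $S$.

*Theorem 5:*
$$\lim_{K'\to\infty}\ \limsup_{H\to\infty}\ \frac{\log\Lambda^*(K',H)}{\log H}=\frac{\min(\alpha,p)}2.$$
The same holds with $\liminf$ in place of $\limsup$.

*Proof:* Theorem 2, with $R=H^{\min(\alpha,p)}$ and $N\ge K'+3$, gives the lower bound for every $K'$. If $M>3$, repeat a policy. For each $\varepsilon\in(0,1]$, Theorem 1 gives the upper bound $\min(\alpha,p)/2+\varepsilon$ once $K'$ is large enough. ∎

## VII. Consequences for Actor-Critic Schemes

Both corollaries concern the MDP of Theorem 2. The first shows that a smooth nonlinear critic has the same local obstruction.

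Let the critic range over a $C^2$ submanifold $\mathcal M\subset\mathbb R^N$. The stationary points of RG, or of semi-gradient TD(0), are the points $v\in\mathcal M$ that satisfy (1) for all $s$ in the tangent space at $v$.

*Corollary 1:* Suppose $3\le\dim\mathcal M\le N-3$, and let $v_0\in\mathcal M$. There are a policy $m$ and a vector $e$ with $\|e\|_{D_m}=1$ such that the following holds as $h\downarrow0$. For the value function $V=v_0+he$, the unique stationary point near $v_0$ has error at least $(c\sqrt R-o(1))h$ in the $D_m$-norm, although $V$ is within $h$ of $\mathcal M$.

*Proof:* Let $\Phi$ be the derivative of a local parameterization at $v_0$, and let $S$ be its range. At $h=0$, the stationarity equations have the invertible Jacobian $\Phi^TQ_m\Phi$. By the implicit function theorem, their local solution is $v_0+hX_me+o(h)$. Use Theorem 2 to choose $m$ and $e$ with $\|(I-X_m)e\|_{D_m}\ge c\sqrt R$. ∎

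The actor of [1] compares policies through estimates of a weighted cost $\beta^TV$. The amplified error can reverse such a comparison.

*Corollary 2:* Suppose $\mathbf1\in S$, $3\le\dim S\le N-3$ and $c\sqrt R>3$. There are costs and a probability vector $\beta$ for which:

(a) each of the three value functions is within distance one of $S$ in its own stationary norm;

(b) choosing among the three policies by the least-squares estimates gives a best one;

(c) choosing by the critic's estimates $\beta^TX_mV_m$ loses at least $(c\sqrt R-3)/2$.

*Proof:* Take $m$ with $\Lambda_m(S)\ge c\sqrt R$, and work in its $D$-norm. Since $X$ is the identity on $S$, there is a unit vector $e\perp_DS$ such that $z=Xe$ has norm $\tau\ge c\sqrt R-1>2$. Changing the sign of $e$ if necessary, the negative part $z^-=\max(-z,0)$ has norm at least $\tau/\sqrt2$.

Put $\beta=Dz^-/(d^Tz^-)$ and $\chi=\|z^-\|_D/(d^Tz^-)\ge1$. Then
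$$\beta^Tz\le-\chi\tau/\sqrt2,\qquad|\beta^Te|\le\chi.$$

Give action $m$ the cost vector $\Delta_me$. Give the other two actions the constant cost whose value is $-\chi\tau/2$. Both methods evaluate those two policies exactly.

Least squares assigns policy $m$ the estimate zero, and correctly rejects it. The critic assigns it $\beta^Tz$, and selects it. The loss is at least $\chi(\tau/2-1)\ge(c\sqrt R-3)/2$. ∎

## VIII. Concluding Remarks

Letting the features follow the policy, as proposed in [1], can achieve an approximation factor that no fixed space of bounded dimension achieves. For RG, and for TD(0) on reversible chains, the price of sharing among three or more policies is the square root of the distribution shift, capped by the classical bound, in the sense of Theorem 5.

These results concern the critic's limit, in the worst case over costs and in each policy's stationary norm. They do not address convergence of the recursions in [1], whose features are also tuned to the cost. The construction in Theorem 1 uses the transition matrices, and its constant is very large. We have not optimized the constants in the lower bounds either.

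Three questions remain open:

- Does Theorem 1 hold for TD(0) without reversibility?
- For two policies, where between $1/4$ and $1/2$ does the optimal power of $R$ lie?
- For fixed $M$, can the dimension in Theorem 1 be reduced to $2^{O(1/\varepsilon)}K$, matching Theorem 4?

## References

[1] K. J. Prabuchandran, S. Bhatnagar, and V. S. Borkar, "An actor critic algorithm based on Grassmanian search," in *Proc. 53rd IEEE Conference on Decision and Control*, 2014.

[2] L. Baird, "Residual algorithms: Reinforcement learning with function approximation," in *ICML*, 1995.

[3] R. Schoknecht, "Optimality of reinforcement learning algorithms with linear function approximation," in *NIPS*, 2002.

[4] B. Scherrer, "Should one compute the temporal difference fix point or minimize the Bellman residual? The unified oblique projection view," in *ICML*, 2010.

[5] J. N. Tsitsiklis and B. Van Roy, "An analysis of temporal-difference learning with function approximation," *IEEE Transactions on Automatic Control*, vol. 42, no. 5, pp. 674–690, 1997.

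[6] D. P. Bertsekas, "A counterexample to temporal differences learning," *Neural Computation*, vol. 7, 1995.

[7] W. Mou, A. Pananjady, and M. J. Wainwright, "Optimal oracle inequalities for solving projected fixed-point equations," arXiv:2012.05299, 2020.

[8] P. Amortila, N. Jiang, and C. Szepesvári, "The optimal approximation factors in misspecified off-policy value function estimation," in *ICML*, 2023; extended version, arXiv:2307.13332.

[9] R. Parr, L. Li, G. Taylor, C. Painter-Wakefield, and M. L. Littman, "An analysis of linear models, linear value-function approximation, and feature selection for reinforcement learning," in *ICML*, 2008.

[10] D. Ghosh and M. G. Bellemare, "Representations for stable off-policy reinforcement learning," in *ICML*, 2020.

[11] C. Le Lan *et al.*, "Bootstrapped representations in reinforcement learning," in *ICML*, 2023.

[12] M. G. Bellemare *et al.*, "A geometric perspective on optimal representations for reinforcement learning," in *NeurIPS*, 2019.

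[13] W. Dabney *et al.*, "The value-improvement path: Towards better representations for reinforcement learning," in *AAAI*, 2021.

[14] D. B. Szyld, "The many proofs of an identity on the norm of oblique projections," *Numerical Algorithms*, vol. 42, pp. 309–323, 2006.

[15] Y. Ollivier, "Approximate temporal difference learning is a gradient descent for reversible policies," arXiv:1805.00869, 2018.

[16] A. Lubotzky and E. Zelmanov, "Dimension expanders," *Journal of Algebra*, vol. 319, 2008.

[17] B. Bekka, P. de la Harpe, and A. Valette, *Kazhdan's Property (T)*. Cambridge University Press, 2008.
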